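# The Cost of Sum Co-array Holes in Harmonic Retrieval of Non-circular Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many uncorrelated strictly non-circular sources can be recovered from a sparse ruler by low-rank Toeplitz-Hankel covariance reconstruction (LRTHCR). A full array of $M$ sensors retrieves $2M-2$ generic sources. A sparse ruler of the same length observes the whole covariance, but may miss $g$ lags of the pseudo-covariance. We prove that, for random source phases, LRTHCR still recovers $2M-O(\sqrt{Mg}\,\ln M)$ sources with high probability. The holes may lie anywhere, and no frequency separation is needed. A converse shows that the loss $\sqrt{Mg}$ is optimal for the class of source distributions considered, up to logarithmic factors. We also find the exact threshold for recovery with probability one when the sum co-array contains $M$ consecutive lags. A single hole can lower this threshold to $M+O(\sqrt M)$.

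## 1. Introduction

Strictly non-circular (NC) signals have a nonzero pseudo-covariance. Subspace methods use it to resolve up to $2M-2$ sources with a uniform array of $M$ sensors, twice the number available for circular signals [1, 2]. Zhang, Wang, Tian, Leus and Zhang [3] proposed LRTHCR to carry the benefits of non-circularity over to compressed measurements. It minimizes the trace of a positive semidefinite (PSD) Toeplitz-Hankel matrix that fits the data. Their error analysis bounds the whole matrix by its observed entries, which requires every Hankel lag to be observed. A sparse ruler only guarantees the Toeplitz lags, and the ruler in their simulations misses three Hankel lags. How many sources do such holes cost?

Earlier work mostly avoids holes. For circular sources, the exact recovery guarantees in [4, 5] rest on a contiguous segment of the difference co-array. For NC sources, arrays are designed to have a long contiguous union of the sum and difference co-arrays [6, 7]. That union, however, acts as one virtual array only for real-valued source signals [8]. Off-the-grid compressed sensing [9] does fill in missing samples using random phases, but it needs separated frequencies and random sampling, and it operates well below the full number of sources. We know of no guarantee for Toeplitz-Hankel completion beyond the size of a fully observed virtual array.

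This paper gives such a guarantee. We show that $g$ holes cost at most $O(\sqrt{Mg}\,\ln M)$ sources with high probability (Theorem 1), and that they can cost $\sqrt{Mg}/\ln^4M$ (Theorem 2). Thus the doubling survives on every ruler with $o(M/\ln^2M)$ holes. A long contiguous segment determines a different quantity, namely the threshold for probability one (Theorem 3). The main proof counts sign changes of the sources, in the spirit of Wendel [10], and bounds the count with Gromov's convex partition method [11, 12, 13].

*Notations:* $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ denote transpose, conjugate and conjugate transpose, and $j=\sqrt{-1}$. We write $[a:b]$ for the integers from $a$ to $b$. The space of complex polynomials of degree at most $p$ is $\mathcal P_p$, and a polynomial $v$ has coefficient vector $\boldsymbol v$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

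## 2. Signal Model

Let $n=M-1$. As in [3], the signal is
$$\boldsymbol x(t)=\sum_{k=1}^K s_k'(t)e^{j\phi_k}[1,z_k,\dots,z_k^n]^T,\qquad z_k=e^{j2\pi f_k}.$$
The $z_k$ are distinct, and the real amplitudes $s'_k(t)$ are uncorrelated with powers $r_k>0$. Put $u_k=e^{j2\phi_k}$. The augmented covariance is
$$\boldsymbol R^\star=\begin{bmatrix}\boldsymbol T&\boldsymbol H\\ \boldsymbol H^*&\boldsymbol T^*\end{bmatrix},\qquad T_{il}=\sum_k r_kz_k^{i-l},\quad H_{il}=\sum_k r_ku_kz_k^{i+l},\tag{1}$$
for $i,l\in[0:n]$. We assume $K<2M$, so $\boldsymbol R^\star$ is singular.

The sensors form a *complete ruler* $\Omega\subset[0:n]$, meaning that $\Omega-\Omega=[-n:n]$. The sum co-array is $\mathcal S=\Omega+\Omega$. Its *holes* are the elements of $[0:2n]\setminus\mathcal S$, and $g$ is their number.

Let $\boldsymbol J'$ select the rows $\Omega$ in both blocks. With uncorrelated circular noise of unknown variances $\boldsymbol\sigma^2$, the observed covariance is $\boldsymbol R_z=\boldsymbol J'\boldsymbol R^\star\boldsymbol J'^H+\mathrm{diag}(\boldsymbol\sigma^2,\boldsymbol\sigma^2)$. For infinitely many snapshots, the constrained form of LRTHCR becomes
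$$\begin{aligned}\min_{\boldsymbol R,\ \boldsymbol\tau\ge0}\ &\mathrm{Tr}(\boldsymbol R)\\ \text{s.t. }\ &\boldsymbol R\succeq0\text{ has the Toeplitz-Hankel block form of (1)},\\ &\boldsymbol J'\boldsymbol R\boldsymbol J'^H+\mathrm{diag}(\boldsymbol\tau,\boldsymbol\tau)=\boldsymbol R_z.\end{aligned}\tag{2}$$
We call LRTHCR *exact* if $\boldsymbol R^\star$ is the unique minimizer.

A *scene* is a list of sources, and "almost every" refers to Lebesgue measure in $(\boldsymbol f,\boldsymbol\phi)$. A random scene is *balanced* if $(z_k,u_k)_{k\le K}$ has a joint density on the torus that is unchanged when any single $u_k$ is replaced by $-u_k$. Independent uniform phases, as simulated in [3], give a balanced scene for any density of the frequencies.

## 3. Proposed Analysis

This section first expresses exactness through polynomials that annihilate the sources. It then constructs such polynomials and proves the counting lemma behind the guarantee.

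### 3.1. Ambiguities of Toeplitz-Hankel Completion

Let $\mathcal L\cong\mathbb C^g$ be the space of linear functionals $\Lambda$ on $\mathcal P_{2n}$ with $\Lambda(z^s)=0$ for all $s\in\mathcal S$. Let $\boldsymbol E_\Lambda$ have the block form (1), with zero Toeplitz block and Hankel entries $\Lambda(z^{i+l})$. An *ambiguity* is a nonzero $\Lambda\in\mathcal L$ with $\boldsymbol R^\star+\boldsymbol E_\Lambda\succeq0$.

A matrix of the block form (1) is unitarily equivalent to the matrix of the real quadratic form $\boldsymbol v^T\boldsymbol T\boldsymbol v^*+\mathrm{Re}(\boldsymbol v^T\boldsymbol H\boldsymbol v)$ on $\mathcal P_n\cong\mathbb R^{2M}$. For $\boldsymbol R^\star+\boldsymbol E_\Lambda$, this form is
$$2\sum_k r_k\big(\mathrm{Re}\,e^{j\phi_k}v(z_k)\big)^2+E_\Lambda(v),\qquad E_\Lambda(v)=\mathrm{Re}\,\Lambda(v^2).\tag{3}$$
The first term vanishes exactly on the real subspace of annihilating polynomials,
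$$W=\{v\in\mathcal P_n:\ \mathrm{Re}\,e^{j\phi_k}v(z_k)=0\text{ for all }k\}.$$

***Lemma 1:***

(a) LRTHCR is exact if and only if there is no ambiguity. Exactness does not depend on the powers and is preserved when sources are removed.

(b) If $\Lambda$ is an ambiguity and $v\in W$, then $E_\Lambda(v)\ge0$. Equality implies that $\Lambda$ vanishes on $v\mathcal P_n$.

(c) If $E_\Lambda$ is positive definite on $W$ for some $\Lambda\in\mathcal L$, then LRTHCR fails throughout a neighborhood of the scene.

*Proof:* An ambiguity gives a second feasible matrix of the same trace. Conversely, since $\Omega$ is complete, any feasible matrix whose trace is at most $\mathrm{Tr}(\boldsymbol R^\star)$ equals $\boldsymbol R^\star+\boldsymbol E_\Lambda-\tau\boldsymbol I$ with $\Lambda\in\mathcal L$ and $\tau\ge0$. If there is no ambiguity, then $\Lambda=0$, and singularity of $\boldsymbol R^\star$ gives $\tau=0$. An ambiguity persists when sources are added, and a small positive multiple of it persists when the powers change. This proves (a).

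For (b), the PSD form (3) equals $E_\Lambda$ on $W$. If it vanishes at $v$, then $v$ lies in its kernel. Hence $\mathrm{Re}\,\Lambda(vw)=0$ for all $w\in\mathcal P_n$, and replacing $w$ by $jw$ gives $\Lambda(vw)=0$.

In (c), $\boldsymbol R^\star+\eta\boldsymbol E_\Lambda\succ0$ for small $\eta>0$, which is an open condition. $\square$

### 3.2. Annihilating Polynomials and Harmonic Retrieval

Let $1\le p\le n$. Call $h_1,h_2$ *coprime in $\mathcal P_p$* if they have no common root and one of them has degree $p$. Equivalently, their $2p\times2p$ Sylvester determinant is nonzero. Division with remainder then gives
$$h_1\mathcal P_n+h_2\mathcal P_n=\mathcal P_{n+p}.\tag{4}$$

***Lemma 2:*** For almost every scene of $2p$ sources, $W$ contains $h_1,h_2$ that are coprime in $\mathcal P_p$ and satisfy $\mathrm{Im}(h_1h_2^*)\not\equiv0$ on the unit circle.

*Proof:* The space $W\cap\mathcal P_p$ is defined by $2p$ real equations in $2p+2$ real unknowns. Take the $2p$-th roots of unity and $\phi_k=\pi/2$. For any solution $h$, the trigonometric polynomial $\mathrm{Im}\,h(e^{j\theta})$ is then a multiple of $\sin p\theta$. So the solutions are the real span of $1$ and $z^p$. The system has full rank, and every basis of its kernel has the stated properties.

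Fix a maximal minor that is nonzero at this scene. Cramer's rule, with denominators cleared, gives two solutions that are real analytic in $(\boldsymbol f,\boldsymbol\phi)\in\mathbb R^{4p}$ and form a basis at this scene. Each stated property is the nonvanishing of a real analytic function. It holds at one point, and hence almost everywhere. $\square$

In particular, $\boldsymbol R^\star$ determines almost every scene with $K\le2M-2$. To see this, add generic sources to reach $2n$ and apply Lemma 2 with $p=n$. Any scene with the same $\boldsymbol R^\star$ has the same $W$, so its frequencies lie among the at most $2n$ zeros of $\mathrm{Im}(h_1h_2^*)$. Each of $\boldsymbol T$ and $\boldsymbol H$ supplies $2n+1$ consecutive moments, and these determine $r_k$ and $r_ku_k$.

### 3.3. Counting Sign Patterns

The next lemma is a version of Gromov's pancake decomposition [11, 12]. The treatment of odd maps follows Akopyan and Karasev [13, Section 4]. We include a proof of the form needed here. Convex bodies have nonempty interior, continuity refers to the Hausdorff metric, and partitions ignore boundaries.

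***Lemma 3:*** Let $\gamma$ be an even probability measure with a positive continuous density on $[-1,1]^K$. Let $d<K$, and let $F$ map convex bodies in this box continuously to $\mathbb R^d$, with $F(-P)=-F(P)$. For every $\eta>0$, the box has a finite partition into convex bodies $P$, each satisfying $F(P)=0$ and lying within distance $\eta$ of an affine $d$-plane.

*Proof:* Fix coordinate subspaces $L_0,\dots,L_D$ of dimension $d+1$, each identified with $\mathbb R^{d+1}$. In the complete binary tree of depth $D$, label each node at level $i$ by a unit vector in $L_i$, giving siblings opposite labels. The labelings form the manifold $X=(S^d)^{2^D}$.

Assign to the root the half box, cut through the origin, whose inward normal is the root label. Recursively cut each body by a hyperplane into halves of equal $\gamma$-measure, giving each child the half whose inward normal is its label. The leaf bodies and their reflections partition the box. Listing $F$ over the leaves defines a continuous map $\Psi:X\to(\mathbb R^d)^{2^D}$.

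Tree automorphisms and the negation of all labels generate a group $\Gamma$ of order $2^{2^D}$. It acts freely on $X$, because negation changes the root label and a nontrivial automorphism exchanges some pair of siblings. The map $\Psi$ is equivariant when automorphisms permute the leaves and negation changes all signs.

For comparison, assign to each leaf the sum of the labels on its branch, with the last coordinate deleted. This map is also equivariant. It vanishes exactly when all labels are $\pm\boldsymbol e_{d+1}$, and these zeros are nondegenerate and form one orbit. Hence the associated vector bundle over $X/\Gamma$, of rank $\dim X$, has nonzero Euler number modulo two. Every continuous section then vanishes somewhere, so $\Psi$ has a zero.

It remains to choose the $L_i$. Suppose that a discarded half occupies a fraction $\kappa$ of the parent's width in the cutting direction. The retained half contains a homothetic copy of the parent with ratio $1-\kappa$, so at most a fraction $K\kappa$ of the volume is discarded. As the density is bounded above and below, $\kappa\ge\kappa_0(\gamma)>0$.

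Support functions are $\sqrt K$-Lipschitz and decrease along a branch. A cut in a direction of width at least $\delta$ therefore reduces the mean width by a fixed positive amount, and a branch has at most $D_0(\gamma,\delta)$ such cuts. Let $L_1,\dots,L_D$ list every coordinate $(d+1)$-subspace more than $D_0$ times. Then each leaf body $P$ has a direction of width below $\delta$ in every such subspace.

By John's theorem, $P$ contains an ellipsoid whose $K$-fold dilate contains $P$. Write it as a translate of the image of the unit ball under $\boldsymbol A^{1/2}$, so that $\|\boldsymbol A\|\le K$. Every principal minor of $\boldsymbol A$ of order $d+1$ is at most $K^d\delta^2$. Summing these minors shows that the $(d+1)$-th largest eigenvalue is at most $(2^KK^d\delta^2)^{1/(d+1)}$. A sufficiently small $\delta$ completes the proof. $\square$

A *$t$-face* of $\{\pm1\}^K$ is obtained by fixing $K-t$ coordinates.

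***Lemma 4:*** Let $\lambda:\{\pm1\}^K\to\mathbb R^d$ be odd, and let $0\le t\le K$. Suppose that for every $t$-face, some linear functional is positive on all nonzero values that $\lambda$ takes on that face. Then, for uniform $\boldsymbol\epsilon\in\{\pm1\}^K$,
$$\Pr\{\lambda(\boldsymbol\epsilon)\ne0\}\le CK\exp\big(-ct/\sqrt{Kd}\big).$$

*Proof:* Put $\beta=t/(50\sqrt{Kd})$. We may assume $\beta\ge1$, so $d<K$. Set
$$a=\beta\sqrt{d/K},\qquad \psi(x)=\int_0^x\frac{y\,dy}{a+|y|},\qquad V(\boldsymbol\xi)=\sum_k\psi(\xi_k).$$
Let $\gamma$ have density proportional to $e^{-V}$ on $[-1,1]^K$. It is log-concave, and $\mathrm{sign}(\boldsymbol\xi)$ is uniform under $\gamma$.

*Step 1: a face for each piece.* For a convex body $P$, let $\mu_k=\mathbb E_P\,\xi_k$ and $\omega_k=\mathbb E_P|\xi_k-\mu_k|$, where $\mathbb E_P$ refers to $\gamma$ conditioned on $P$. Let $y_k$ be $\mu_k/(\beta\omega_k)$ clipped to $[-1,1]$. Call $k$ *undecided* if $|y_k|<1$. Apply Lemma 3 to the continuous odd map
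$$F(P)=\sum_{\boldsymbol\epsilon}\lambda(\boldsymbol\epsilon)\prod_k\frac{1+\epsilon_ky_k}{2}.$$
The weights are positive exactly on the face given by $\epsilon_k=y_k$ for all decided $k$. If a piece has at most $t$ undecided coordinates, then $F(P)=0$ and the hypothesis force $\lambda=0$ on this face.

*Step 2: an energy bound.* For independent $\boldsymbol\xi,\boldsymbol\xi'$ with a common law of mean $\boldsymbol\mu$, put
$$\Phi=\tfrac12\mathbb E\langle\nabla V(\boldsymbol\xi)-\nabla V(\boldsymbol\xi'),\boldsymbol\xi-\boldsymbol\xi'\rangle=\mathbb E\langle\nabla V(\boldsymbol\xi),\boldsymbol\xi-\boldsymbol\mu\rangle .$$
We claim that $\Phi\le2d$ on every piece if $\eta$ is small.

First consider a density proportional to $we^{-V}$ on an affine $d$-plane, with $w$ log-concave and compactly supported. We use a standard dilation argument. Put $\boldsymbol\xi_h=(1-h)\boldsymbol\xi+h\boldsymbol\mu$. Concavity gives $\mathbb E\ln w(\boldsymbol\xi_h)\ge\mathbb E\ln w(\boldsymbol\xi)$. A change of variables and Jensen's inequality yield
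$$1\ge(1-h)^d\,\mathbb E\Big[\frac{w(\boldsymbol\xi_h)}{w(\boldsymbol\xi)}e^{V(\boldsymbol\xi)-V(\boldsymbol\xi_h)}\Big]\ge(1-h)^de^{\mathbb E[V(\boldsymbol\xi)-V(\boldsymbol\xi_h)]}.$$
Letting $h\downarrow0$ gives $\Phi\le d$.

Now let $\Pi$ be the orthogonal projection onto the plane near a piece $P$. Replace the density $e^{-V}$ on $P$ by $e^{-V\circ\Pi}$ and then project. The resulting law has the preceding form, because fiber volumes of a convex body are log-concave. Since $V$ and $\nabla V$ are Lipschitz, these two operations change $\Phi$ by $O_{K,a}(\eta)$, uniformly in $P$. This proves the claim.

*Step 3: counting undecided coordinates.* Direct calculation gives
$$(x-x')(\psi'(x)-\psi'(x'))\ge\frac{a(x-x')^2}{(a+|x|)(a+|x'|)}.$$
By the Cauchy-Schwarz inequality and $\mathbb E_P|\xi_k-\xi'_k|\ge\omega_k$,
$$\frac a2\sum_k\frac{\omega_k^2}{(a+\mathbb E_P|\xi_k|)^2}\le2d.$$
If $k$ is undecided and $\beta\omega_k\ge a$, then $a+\mathbb E_P|\xi_k|\le3\beta\omega_k$. Hence each piece has at most $36\beta^2d/a=36aK$ such coordinates.

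Draw $\boldsymbol\xi$ from $\gamma$, and let $P$ be its piece. Borell's lemma [14] gives $\Pr\{|Y|\ge\beta\,\mathbb E|Y|\}\le Ce^{-c\beta}$ for any real variable $Y$ with a log-concave density. So, except with probability $CKe^{-c\beta}$,
$$|\xi_k-\mu_k|<\beta\omega_k\quad\text{for all }k.$$
On this event $\mathrm{sign}(\boldsymbol\xi)$ lies in the face of $P$, and every undecided $k$ with $\beta\omega_k<a$ has $|\xi_k|<2a$.

Under $\gamma$ the coordinates are independent, with densities at most $e/2$. The number of $k$ with $|\xi_k|<2a$ is thus binomial with mean below $6aK$. By Chernoff's bound it exceeds $14aK$ with probability at most $e^{-3aK}\le e^{-3\beta}$.

Outside these two exceptional events, at most $50aK=t$ coordinates are undecided, and Step 1 gives $\lambda(\mathrm{sign}(\boldsymbol\xi))=0$. $\square$

## 4. Performance Guarantee

This section gives the recovery guarantee, its converse, and the threshold for probability one.

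***Theorem 1:*** Let $\Omega$ be any complete ruler with $g\ge1$ holes, and let $K\le2M-2$. For almost every scene, LRTHCR fails on at most a fraction
$$CM\exp\Big(-c\,\frac{2M-K}{\sqrt{Mg}}\Big)\tag{5}$$
of the $2^K$ scenes obtained by the changes $u_k\mapsto\epsilon_ku_k$, $\epsilon_k=\pm1$. Consequently, (5) bounds the failure probability for every balanced random scene.

*Proof:* The bound is trivial for $g>M$, so assume $g\le M$. By Lemma 1(a), the case $K<M$ follows from the case $K=M$ after halving $c$. Let $K\ge M$ and put
$$t=2M-2-K,\qquad p=K-M+1,$$
so that $t+p=n$ and $K-t=2p$.

For each failing pattern $\boldsymbol\epsilon$, choose an ambiguity $\lambda(\boldsymbol\epsilon)\in\mathcal L\cong\mathbb R^{2g}$. Set $\lambda(\boldsymbol\epsilon)=0$ otherwise. The substitution $v\mapsto jv$ in (3) shows that $\Lambda$ is an ambiguity for $\boldsymbol\epsilon$ exactly when $-\Lambda$ is one for $-\boldsymbol\epsilon$. We can therefore choose $\lambda$ odd.

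Consider a $t$-face with free coordinates $I$, and let $Q(z)=\prod_{k\in I}(z-z_k)$. Apply Lemma 2 to the other $2p$ sources, with their fixed signs and with their phases shifted by $\arg Q(z_k)$. For fixed frequencies this shift preserves Lebesgue measure. Hence, for almost every scene, there are $h_1,h_2$ coprime in $\mathcal P_p$ such that $Qh_1$ and $Qh_2$ belong to $W$ at every vertex of the face. By Lemma 1(b), the real linear functional
$$\Lambda\mapsto E_\Lambda(Qh_1)+E_\Lambda(Qh_2)\tag{6}$$
is nonnegative on all ambiguities of these vertices.

Suppose (6) vanishes at one such ambiguity $\Lambda$. By Lemma 1(b) and (4), $\Lambda$ vanishes on $Q\mathcal P_{2n-t}$. It is then a linear combination of the evaluations at $z_k$, $k\in I$. We have $t\le2M-1-g=|\mathcal S|$, so the matrix $(z_k^s)_{s\in\mathcal S,\,k\in I}$ has full column rank almost everywhere. Since $\Lambda(z^s)=0$ for $s\in\mathcal S$, it follows that $\Lambda=0$, a contradiction.

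There are finitely many faces, so the hypothesis of Lemma 4 holds for almost every scene, with $d=2g$. This gives (5). A balanced law is invariant under the sign changes, and averaging proves the last assertion. $\square$

*Remark 1:* By Section 3.2, all frequencies, powers and phases (modulo $\pi$) are recovered with probability at least $1-1/M$ when
$$K\le2M-C\sqrt{Mg}\,\ln M .$$
For independent uniform phases, this holds for almost every fixed set of frequencies, however closely spaced.

*Remark 2:* Exactness implies consistency in the number of snapshots $L$. Fit the sample covariance in (2) within a tolerance $\eta_L\to0$ that is at least its error. The minimizers then have trace at most $\mathrm{Tr}(\boldsymbol R^\star)$, so they are bounded. Every limit point solves (2), and hence they converge to $\boldsymbol R^\star$.

The holes remove only $2g$ real equations, so one might expect a loss of order $g$. To show that it can be much larger, let $q=g+1$ divide $n$, with $n\ge6q$, and take
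$$\Omega_g=[0:2q]\cup\{4q,5q,\dots,n\}\cup[n-q:n].\tag{7}$$
The first two parts generate all differences. The sums cover $[0:n+2q]$ and $[n+3q:2n]$. A sum strictly between these intervals would have to come from two multiples of $q$, which is impossible. Thus $\Omega_g$ is complete and has exactly $g$ holes.

***Theorem 2:*** Let $M\to\infty$, with $1\le g\le M/\ln^8M$ and $g+1$ dividing $M-1$. Suppose that
$$2M-\frac{\sqrt{Mg}}{\ln^4M}\le K\le2M-2 .$$
Then there is a balanced random scene of $K$ independent sources for which LRTHCR on $\Omega_g$ fails with probability $1-o(1)$. Its frequencies can be arbitrarily close to equispaced.

*Proof:* Put $d=\lfloor(g-1)/2\rfloor$ and $s=n+2q+1+d$. All lags in $[s-d:s+d]$ are holes. For large $M$ we have $s+d<K$ and
$$0<2s-K\le13\sqrt{Mg}/\ln^4M.\tag{8}$$
Take $z_k=e^{j2\pi k/K}$ and $u_k=-\epsilon_kz_k^{-s}$, with independent uniform signs extended periodically to $k\in\mathbb Z$. It suffices to verify the hypothesis of Lemma 1(c) with probability $1-o(1)$. Indeed, there are finitely many sign patterns, so sufficiently small independent uniform perturbations of the $f_k$ and $\phi_k$ then give the required balanced law.

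*Step 1: reduction to two real functions.* For $v\in W$ and real $x$, write
$$e^{-j\pi sx/K}v(e^{j2\pi x/K})=a(x)+jb(x)$$
with $a,b$ real. Membership in $W$ means that $b(k)=0$ when $\epsilon_k=1$, and $a(k)=0$ when $\epsilon_k=-1$. Each of $a,b$ is $e^{-j\pi sx/K}$ times a polynomial of degree at most $s$ in $e^{j2\pi x/K}$.

Let $\mathcal X$ be the set of half-integers modulo $K$, and let $\Delta$ be a real $K$-periodic trigonometric polynomial of degree at most $d$. Define
$$\Lambda(h)=\sum_{x\in\mathcal X}\Delta(x)e^{-j2\pi sx/K}h(e^{j2\pi x/K}).$$
Since $s+d<K$, we have $\Lambda(z^i)=0$ for $i\in[0:2n]$ outside $[s-d:s+d]$. Thus $\Lambda\in\mathcal L$, and
$$E_\Lambda(v)=\sum_{x\in\mathcal X}\Delta(x)\big(a(x)^2-b(x)^2\big).\tag{9}$$

If $g\le\ln^6M$, then $2s-K=o(\sqrt K)$. By the central limit theorem, one sign occurs more than $s$ times with probability $1-o(1)$. This forces $b\equiv0$ for all $v\in W$, or $a\equiv0$ for all $v\in W$. Accordingly, $\Delta=1$ or $\Delta=-1$ makes (9) positive definite.

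Assume from now on that $g>\ln^6M$. We show that $a$ and $b$ are concentrated on separated sets that do not depend on $v$.

*Step 2: a local excess of one sign suppresses one function.* For a half-integer $x$ and an integer $\rho\ge1$, put
$$X_\rho(x)=\sum_{k\in\mathbb Z}\epsilon_k\ln^+\frac{\rho}{|k-x|},\qquad \ln^+=\max\{\ln,0\}.$$
Stirling's formula gives $\sum_k\ln^+(\rho/|k-x|)=2\rho+O(1)$. The maximum principle gives $|b(x+jy)|\le\|b\|_\infty e^{\pi s|y|/K}$, where the norm is taken on the real line, and likewise for $a$. Apply Jensen's formula on the disk of radius $\rho$ about $x$, keeping only the prescribed zeros. With $\theta=2s/K-1$, this gives
$$|b(x)|\le C\|b\|_\infty e^{\theta\rho-X_\rho(x)/2},\qquad |a(x)|\le C\|a\|_\infty e^{\theta\rho+X_\rho(x)/2}.\tag{10}$$

*Step 3: every location has such an excess.* For sufficiently large absolute constants $C_0,C_1,C_2$, set
$$\delta=\lceil C_0K/g\rceil,\quad \Theta=\sqrt{\delta\ln K},\quad D=\lceil3\log_2K\rceil,\quad \rho_0=2\lceil C_2D^2\Theta^2\rceil .$$
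We use the radii $\rho_0,2\rho_0,\dots,D\rho_0$. By (8) and the bounds on $g$,
$$D\rho_0=O(\delta\ln^4K)=o(K),\qquad \theta D\rho_0+\ln K=o(\Theta).\tag{11}$$
In particular, the signs within each window used below are independent.

If $|x-x'|\le\delta$, the squared coefficients of $X_\rho(x)-X_\rho(x')$ sum to at most
$$\sum_{k\in\mathbb Z}\ln^2\frac{|k-x|}{|k-x'|}=O(\delta).$$
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these differences have modulus at most $C_1\Theta$.

Next fix $x$ and $i\le D$, and condition on the signs with $|k-x|<(i-1)\rho_0$. There are $\rho_0$ indices with $(i-1)\rho_0<|k-x|<(i-\frac12)\rho_0$, and each has weight at least $1/(2D)$ in $X_{i\rho_0}(x)$. By the Erdős-Littlewood-Offord inequality [15], a sum of $m$ independent signs with weights at least $w$ lies in a given interval of length $l$ with probability at most $(1+l/w)/\sqrt m$. For large $C_2$, the conditional probability of $|X_{i\rho_0}(x)|\le(C_1+1)\Theta$ is therefore at most $1/2$. So, except with probability $K2^{-D}$, every $x$ has a radius with $|X_\rho(x)|>(C_1+1)\Theta$.

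Let $\mathcal A$ be the set of $x\in\mathcal X$ at which $|a(x)|>\|a\|_\infty/K$ for some $v\in W$, and define $\mathcal B$ likewise from $b$. On the two events above, each $x$ has a radius for which $X_\rho\ge\Theta$ throughout its $\delta$-neighborhood, or $X_\rho\le-\Theta$ throughout. By (10) and (11), this neighborhood misses $\mathcal B$ or misses $\mathcal A$. Hence $\mathcal A$ and $\mathcal B$ are more than $\delta$ apart.

*Step 4: choice of $\Delta$.* Consider the function equal to $1$ within distance $\delta/2$ of $\mathcal A$, to $-1$ within distance $\delta/2$ of $\mathcal B$, and to $0$ elsewhere. Let $\Delta$ be its Fejér mean of degree $d$. The Fejér kernel has mass $O(K/(d\delta))\le1/4$ outside $[-\delta/2,\delta/2]$. Thus $|\Delta|\le1$, with $\Delta\ge1/2$ on $\mathcal A$ and $\Delta\le-1/2$ on $\mathcal B$.

Since $s<K$, Parseval's identity gives $\|a\|_\infty^2\le\sum_{\mathcal X}a^2$. Points outside $\mathcal A$ therefore carry at most a fraction $1/K$ of this sum, and
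$$\sum_{\mathcal X}\Delta a^2\ge\Big(\frac12-\frac3{2K}\Big)\sum_{\mathcal X}a^2 .$$
The corresponding bound holds for $-\sum_{\mathcal X}\Delta b^2$. Hence (9) is positive definite on $W$. $\square$

The next theorem shows that the exceptional scenes in Theorem 1 can have positive measure at much smaller $K$.

***Theorem 3:*** Let $\Omega$ be a complete ruler with $g\ge1$, and suppose that the longest run of consecutive lags in $\mathcal S$ has length $\ell\ge M$. Then LRTHCR is exact for almost every scene of $K$ sources if and only if $K\le\ell$.

*Proof:* Write the run as $[s+1:s+\ell]$, and note that $\ell\le2n$. By Lemma 1(a), it suffices to treat $K=\ell$ and $K=\ell+1$.

Let $K=\ell$. Consider the real linear system
$$u_k\alpha(z_k)+\beta(z_k)^*=0,\qquad k=1,\dots,\ell,\tag{12}$$
where $\alpha\in\mathcal P_n$ and $\beta$ has exponents in $[s+1:s+\ell-n]\subset[0:n]$. It has $2\ell$ equations in $2\ell+2$ unknowns.

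As an example, take $\alpha=1+z^n$ and $\beta=z^{s+1}$, which are coprime in $\mathcal P_n$. Choose the $z_k$ among the $2n$ points of the unit circle where $|\alpha|=1$, and define $u_k$ by (12). For any other solution $(\alpha',\beta')$, the function $\alpha'\beta^*-\alpha\beta'^*$ on the circle involves $\ell$ consecutive powers of $z$ and has $\ell$ zeros, so it vanishes. Thus $\alpha'=\alpha z^{s+1}\beta'^*$. The factor $z^{s+1}\beta'^*$ has no positive powers, and $\alpha(0)\ne0$, so this factor is constant. Hence (12) has full rank at this scene. The analytic argument of Lemma 2 now gives a solution that is coprime in $\mathcal P_n$ for almost every scene.

For such a solution, both $\alpha+\beta$ and $j(\alpha-\beta)$ lie in $W$. The exponents of $\alpha\beta$ lie in the run, so any ambiguity satisfies
$$E_\Lambda(\alpha+\beta)+E_\Lambda(j(\alpha-\beta))=4\,\mathrm{Re}\,\Lambda(\alpha\beta)=0 .$$
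Lemma 1(b) and (4) give $\Lambda=0$, a contradiction.

Let $K=\ell+1$. Take the $K$-th roots of unity, $u_k=z_k^{-s}$, and
$$\Lambda(h)=-\sum_k u_kh(z_k).\tag{13}$$
Then $\Lambda(z^i)=0$ unless $i\equiv s\pmod K$. The only possible such lags in $[0:2n]$ are $s$ and $s+\ell+1$, and neither belongs to $\mathcal S$. So $\Lambda\in\mathcal L$. On $W$ we have $E_\Lambda(v)=\sum_k|v(z_k)|^2$, which is positive definite because $K\ge M$. Lemma 1(c) gives an open set of failures. $\square$

## 5. Examples

This section applies the theorems to specific rulers. No simulations are used.

First, let $M=q^2+1$ with $q\ge6$. The ruler (7) has $4q-3$ sensors. An extra sensor at $3q+2$ fills every hole except $n+2q+1$, whereas an extra sensor at $3q+1$ fills them all. The table lists the resulting numbers of recoverable sources.

| Ruler | Holes | Threshold for almost every scene | Guaranteed with high probability |
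|---|---|---|---|
| (7) with $3q+1$ added | $0$ | at least $2M-2$ | $2M-2$ |
| (7) with $3q+2$ added | $1$ | exactly $M+2q$ | $2M-O(M^{1/2}\ln M)$ |
| (7) | $q-1$ | exactly $M+2q$ | $2M-O(M^{3/4}\ln M)$ |

Moving one sensor by one position thus nearly halves the probability-one threshold for large $M$, while it barely affects the high-probability guarantee. By Theorem 2, the exponent $3/4$ in the last row cannot be lowered over balanced scenes.

Next, the ruler simulated in [3] is $\{0,1,4,6\}$ in our indexing, with $M=7$ and holes $\{3,9,11\}$. Take the eighth roots of unity and $u_k=z_k^{-3}$. The functional (13) is then supported on the holes $3$ and $11$. So LRTHCR fails on an open set of eight-source scenes, although the full array retrieves twelve generic sources.

## 6. Conclusion

This paper shows that the PSD constraint in LRTHCR fills arbitrary holes of the sum co-array at nearly the full number of NC sources. Over complete rulers and balanced scenes, the worst-case cost of $g\le M/\ln^8M$ holes is $\sqrt{Mg}$ sources, up to logarithmic factors. When the sum co-array has holes and a contiguous run of length $\ell\ge M$, the probability-one threshold is exactly $\ell$.

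Theorem 1 is informative only for $g\le cM/\ln^2M$, so it does not cover rulers with a constant fraction of holes. The converse uses a specially chosen phase distribution, and uniform phases may incur a smaller loss. These two questions, the logarithmic gap, and finite-snapshot error rates remain open.
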